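# No Closed Form for Optimal Allocation in the Discrete-Time Exponential Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou (2024a) characterize by a recursion the optimal division of time between a safe and a risky arm in a discrete-time exponential bandit. We show that this recursion cannot be solved in closed form, for any parameters under which exploration can be worthwhile. With $T$ periods left, at beliefs where all $T$ allocations are interior, the least order of a polynomial differential equation satisfied by the allocation rule or by the value function is exactly $T$. Without a deadline, there is no such equation for the allocation rule where it is interior, or for the value function where the agent explores. Moreover, no analytic interpolation in time of the optimal plan can be obtained by solving finitely many polynomial differential equations and polynomial difference equations in succession. This also excludes formulas involving the Gamma function of time, $q$-series, and nested infinite sums and products over future dates. An example with a different breakthrough probability shows that perpetual, interior exploration is itself compatible with a closed form.

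**Keywords:** two-armed bandit; discrete time; exponential distribution; closed-form solution; differential transcendence.

## 1 Introduction

This paper asks how explicitly a basic model of experimentation can be solved. In each period an agent divides one unit of time between a safe arm and a risky arm of unknown quality. If the risky arm is good, a share $a$ of time produces a breakthrough with probability $1-e^{-\lambda a}$. If it is bad, nothing happens. Hu and Zou (2024a) show that an agent who starts exploring never stops before a breakthrough: his allocations decline to zero, and his belief approaches a cutoff without reaching it.

Their solution is recursive. Each allocation is expressed through the current belief and the next allocation. When there is a deadline, the last allocation has a formula, and the earlier ones are defined by repeated use of the implicit function theorem. Subsequent work treats the action and the belief as joint state variables and extends the analysis to teams (Hu and Zou 2024b, 2025). Benkert and Letina (2025) obtain never-ending search in a model with heterogeneous projects.

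Neighboring models give reason to hope that the recursion can be replaced by a formula. With binary choices in discrete time, the value function is piecewise linear. In the continuous-time model of Keller, Rady, and Cripps (2005), it is elementary. With a quadratic cost of effort, as in Malueg and Tsutsui (1997), a single agent's value solves a first-order polynomial differential equation. Tractability has been a stated reason for working in continuous time at least since Bolton and Harris (1999).

We prove that no such formula exists. Define the *order* of a function as the least order of a polynomial differential equation that it satisfies. Elementary functions have finite order, as do the Lambert, Bessel and hypergeometric functions, and everything obtained from them by composition, inversion and integration. Our three lower bounds assume only that the cutoff belief is below one.

First, with $T$ periods left, the allocation rule and the value function have order exactly $T$ on the beliefs at which the whole plan is interior (Proposition 1). Second, without a deadline, the interior allocation rule and the value function above the cutoff have infinite order (Proposition 2). This still leaves room for the infinite sums and products that often solve discrete-time models, since many of them also have infinite order. Our third result excludes these for the plan as an analytic function of time. It cannot be reached by any finite succession of polynomial differential equations and polynomial difference equations (Proposition 3).

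Finally, we construct an algebraic breakthrough probability for which, on an interval of priors, the agent never stops, the value function is rational, and the optimal probability of failure solves a quadratic equation (Proposition 4). The lower bounds therefore do not extend to all breakthrough bandits with perpetual exploration.

The method has an economic reading. The time spent in a period is proportional to the logarithm of a ratio of odds, and a differential equation determines a logarithm only up to a constant. Adding a constant amounts to charging a set-up time in that period. If the logarithms of different periods are algebraically independent, then a differential equation for the optimal rule must remain valid under a separate set-up time in each period. These perturbations move the rule in linearly independent directions, so the equation needs one constant of integration per period.

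Results of this kind go back to Hölder's (1887) theorem on the Gamma function. The closest that we know are Ritt's (1926) theorem on functions that linearize a rational map of one variable, revisited by Di Vizio and Fernandes (2021), and the theorem of Adamczewski, Dreyfus, and Hardouin (2021) on linear difference equations. Neither covers the present recursion, which is nonlinear, of second order, and contains a logarithm. In stochastic control, a recent preprint (arXiv:2612.45026) rules out closed forms for nonlinear optimal controllers in Witsenhausen's problem. We know of no earlier result of this type for a bandit problem. Our main tools are theorems of Poincaré (1890), Ax (1971) and Rosenlicht (1976). The use of commuting derivations to vary a solution is borrowed from differential Galois theory (Kolchin 1973).

## 2 The Model

We use the model of Hu and Zou (2024a). In periods $t=1,2,\ldots$, the agent allocates $a_t\in[0,1]$ to the risky arm and receives $(1-a_t)\ell$ from the safe arm, where $\ell>0$. The discount factor is $\delta\in(0,1)$, so the safe arm is worth $L=\ell/(1-\delta)$. The risky arm is good with prior probability $\pi_0\in(0,1)$. A good arm produces a breakthrough with probability $p(a_t)=1-e^{-\lambda a_t}$, where $\lambda>0$, and a bad arm never does. A breakthrough ends the problem and is worth $G=\gamma L$ at the start of the next period, where $\gamma>1$.

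Let $V(\pi)$ and $\alpha(\pi)$ be the optimal payoff and the optimal current allocation at belief $\pi$. Let $V^T(\pi)$ and $\alpha^T(\pi)$ be their counterparts when exploration must end after $T$ periods. We maintain one assumption.

**Assumption 1** *The cutoff $m=\dfrac{1-\delta}{\delta\lambda(\gamma-1)}$ is less than $1$.*

The number $m$ is Hu and Zou's $\pi_{\min}$. If $m\ge1$, no belief justifies exploration. We write

$$\varepsilon=1-\delta,\qquad u^*=\frac{m}{1-m},\qquad \kappa=\delta+\frac{\varepsilon}{m}=1+\frac{\varepsilon}{u^*}.$$

## 3 The Optimal Plan

This section rederives the recursion of Hu and Zou and establishes the analytic properties that we need. As in their transformation lemma, we evaluate payoffs with unconditional probabilities.

Let $x_t$ be the odds that the arm is good after $t$ failures, so that $x_t=x_{t-1}e^{-\lambda a_t}$. Period $t$ is reached with probability $(1-\pi_0)(1+x_{t-1})$, and the breakthrough occurs in it with probability $(1-\pi_0)(x_{t-1}-x_t)$. The payoff from a plan is therefore $L+(1-\pi_0)(\ell/\lambda)J$, where

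$$J=\sum_{t\ge1}\delta^{t-1}r(x_{t-1},x_t),\qquad r(x,x')=\frac{x-x'}{m}-(1+x)\ln\frac{x}{x'}. \tag{1}$$

Denote the maximum of $J$ by $W(x_0)$, or by $W^T(x_0)$ when there is a deadline.

The constraints $e^{-\lambda}x_{t-1}\le x_t\le x_{t-1}$ are linear, and $J$ is strictly concave in the path. Indeed, $-x\ln(x/x')$ is jointly concave, and the terms $-\delta^{t-1}\ln(x_{t-1}/x_t)$ add up to $-\ln x_0$ plus a combination of the $\ln x_t$ with positive weights. Except at a deadline,

$$\frac{\partial J}{\partial x_t}=\delta^{t-1}g_t,\qquad g_t=e^{\lambda a_t}-\Big(\kappa+\delta\lambda a_{t+1}-\frac{\varepsilon}{x_t}\Big). \tag{2}$$

The gradient inequality, applied term by term, now gives a sufficient condition. A feasible path bounded away from zero is the unique optimum if $(\partial J/\partial x_t)(\tilde x_t-x_t)\le0$ for every $t$ and every feasible path $\tilde x$.

Together with the Bayes rule, the equation $g_t=0$ says that $(x_{t-1},\lambda a_t)=\Psi(x_t,\lambda a_{t+1})$, where

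$$\Psi(u,y)=\Big(u(\kappa+\delta y)-\varepsilon,\ \ln\big(\kappa+\delta y-\varepsilon/u\big)\Big). \tag{3}$$

These are equations (17)–(18) of Hu and Zou (2024a), written in odds. The map $\Psi$ sends the quadrant $[u^*,\infty)\times[0,\infty)$ into itself and fixes its corner. On this quadrant it is analytic, and its four partial derivatives are positive.

**Lemma 1 (No deadline)** *There are $\rho\in(0,1)$ and analytic functions $U,Y$ on $[0,\infty)$, with positive derivatives, such that $U(0)=u^*$, $Y(0)=0$, and*

$$\big(U(w/\rho),Y(w/\rho)\big)=\Psi\big(U(w),Y(w)\big). \tag{4}$$

*The function $U$ is unbounded and $Y$ is bounded. Put $\varphi=Y\circ U^{-1}$ and $\bar u=\sup\{u:\varphi(u)<\lambda\}\le\infty$. The optimal allocation at odds $u$ is $0$ if $u\le u^*$, and $\min\{1,\varphi(u)/\lambda\}$ otherwise. On $(u^*,\bar u)$, a failure moves the odds from $U(w)$ to $U(\rho w)$, and*

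$$W'(u)=\frac1m-\frac{1+u}{u}-\varphi(u). \tag{5}$$

**Proof.** The Jacobian of $\Psi$ at $(u^*,0)$ has characteristic polynomial $z^2-(\kappa+\delta)z+\delta$. This is positive at $0$ and negative at $1$. One eigenvalue therefore lies in $(0,1)$, and the other, $1/\rho$, exceeds $1$ and has a positive eigenvector.

We use the theorem of Poincaré (1890). Suppose that an analytic map $\Psi$ has an eigenvalue $\mu$ with $|\mu|>1$ at a fixed point, and that no $\mu^k$ with $k\ge2$ is an eigenvalue. Then there is a unique analytic germ $\Phi$ satisfying $\Phi(\mu w)=\Psi(\Phi(w))$, with $\Phi(0)$ the fixed point and $\Phi'(0)$ a given eigenvector for $\mu$.

This gives $(U,Y)$ near $0$. Equation (4) extends both functions to $[0,\infty)$ and keeps their derivatives positive. Since $U(w/\rho)-u^*\ge\kappa(U(w)-u^*)$, the function $U$ is unbounded. Since $e^{Y(w/\rho)}\le\kappa+\delta Y(w/\rho)$, the function $Y$ is bounded. Also, $Y(w)=\ln(U(w)/U(\rho w))$ by (3) and (4).

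If $x_0\le u^*$, the constant path has $g_t\ge0$ and lies above every feasible path, so it is optimal. If $x_0=U(w)\le\bar u$, the path $x_t=U(\rho^tw)$ is feasible and has $g_t=0$, so it is optimal.

Suppose that $x_0>\bar u=U(\bar w)$. Let the agent explore full time until the first $\tau$ with $x_\tau\le\bar u$, and then follow the path just described. We have $x_\tau=U(w)$ with $\rho\bar w<w\le\bar w$. For $t\le\tau$, we have $x_t\ge U(w)$ and $\lambda a_{t+1}\ge Y(w)$, so
$$g_t\le e^\lambda-e^{Y(w/\rho)}<0.$$
At these dates every feasible path has $\tilde x_t\ge x_t$, and at later dates $g_t=0$. The plan is therefore optimal.

Finally, differentiate (1) with respect to $w$ along $x_t=U(\rho^tw)$. Because every $g_t$ vanishes, only the derivative of $r(x_0,x_1)$ in its first argument remains. This gives (5). ■

Let $\bar\pi\in(m,1]$ be the belief that corresponds to $\bar u$. The optimal allocation is interior precisely on $(m,\bar\pi)$.

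With a deadline it is convenient to count backward. Let $u_n$ be the odds and $y_n/\lambda$ the allocation when $n$ periods remain.

**Lemma 2 (Deadline)** *The priors at which all $T$ optimal allocations are interior form a nonempty interval $(m,\bar\pi_T)$. On this interval,*

$$u_0=m(1+u_1),\qquad y_1=\ln\frac{u_1}{u_0},\qquad (u_{n+1},y_{n+1})=\Psi(u_n,y_n)\quad(1\le n<T). \tag{6}$$

*All these quantities are analytic functions of $u_T$, and (5) holds with $W^T$ and $y_T$ in place of $W$ and $\varphi$.*

**Proof.** Equations (6) are the first-order conditions. They are necessary and sufficient for an interior plan to be optimal. They make each $u_n$ and $y_n$ an analytic function of $u_1\in[u^*,\infty)$ with positive derivative, and $(u_n,y_n)=(u^*,0)$ at $u_1=u^*$. Since $y_1>0$ requires $u_1>u^*$, the conditions $0<y_n<\lambda$ for $n\le T$ define a nonempty open interval with left endpoint $u^*$. The formula for the derivative follows as in Lemma 1. ■

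## 4 Counting Constants of Integration

The *order* of an analytic function $f$ on an interval is the least $d$ such that
$$P\big(x,f(x),f'(x),\ldots,f^{(d)}(x)\big)\equiv0$$
for some nonzero complex polynomial $P$. It is infinite if there is no such $d$. Equivalently, it is the transcendence degree of $\mathbb C(x,f,f',\ldots)$ over $\mathbb C(x)$.

Functions of finite order are closed under arithmetic, composition, inversion and integration (see Moore 1896; Boshernitzan and Rubel 1986). The order is unchanged if we restrict to a subinterval, pass from beliefs to odds, or pass from $V$ to $W$.

In this section, $M$ is a field with a derivation $D$ whose field of constants is $\mathbb C$. A *differential subfield* is a subfield that contains $\mathbb C$ and is closed under $D$. We use two published results. In both, $y_1,\ldots,y_n$ and $z_1,\ldots,z_n\ne0$ are elements of $M$ with $Dy_k=Dz_k/z_k$.

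**(A)** (Ax 1971, Theorem 3.) If $\mathbb C(y_1,z_1,\ldots,y_n,z_n)$ has transcendence degree at most $n$ over $\mathbb C$, then a nontrivial integer combination of the $y_k$ is constant.

**(R)** (Rosenlicht 1976, Theorem 1 and Proposition 4.) If $K$ is a differential subfield and $K(y_1,z_1,\ldots,y_n,z_n)$ has transcendence degree less than $n$ over $K$, then a nontrivial complex linear combination of the $y_k$ is algebraic over $K$.

We also use the Jacobian criterion: if derivations $\partial_1,\ldots,\partial_n$ vanish on a subfield and $\det(\partial_jf_i)\neq0$, then $f_1,\ldots,f_n$ are algebraically independent over that subfield.

An interior optimal plan, indexed backward and viewed as a function of any parameter, satisfies

$$Dy_k=\frac{Du_k}{u_k}-\frac{Du_{k-1}}{u_{k-1}}, \tag{7}$$

$$u_{k+1}=u_k(\kappa+\delta y_k)-\varepsilon. \tag{8}$$

The next lemma is the source of all our lower bounds.

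**Lemma 3 (Counting)** *Let $u_0,\ldots,u_n\neq0$ and $y_1,\ldots,y_n$ satisfy (7) for $1\le k\le n$ and (8) for $1\le k<n$, with $Du_1\neq0$. Suppose that $u_0,u_1$ belong to a differential subfield $F$ over which $y_1,\ldots,y_n$ are algebraically independent. Then $Du_n\ne0$. With $\Delta=(Du_n)^{-1}D$,*

*(i) the $n+1$ elements $u_n,\ y_n,\ \Delta y_n,\ldots,\Delta^{n-1}y_n$ are algebraically independent over $\mathbb C$;*

*(ii) some $n$ of them are algebraically independent over $F$.*

**Proof.** Put $E_k=F(y_1,\ldots,y_k)$, with $E_0=F$. By induction, $u_k\in E_{k-1}$ and $E_k$ is closed under $D$. By (8), $u_k$ is transcendental over $E_{k-2}$ for $k\ge2$. As $u_1$ is not constant, $1,u_1,\ldots,u_n$ are linearly independent over $\mathbb C$. Hence so are $Du_1,\ldots,Du_n$. In particular, $Du_n\ne0$.

We first construct one perturbation for each period. For a derivation $\partial$ of $E_n$, define
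$$\theta_k(\partial)=\partial y_k-\frac{\partial u_k}{u_k}+\frac{\partial u_{k-1}}{u_{k-1}}.$$
A derivation that vanishes on $F$ is determined by the values $\partial y_1,\ldots,\partial y_n$, which can be chosen freely. For such a derivation, $\theta_k(\partial)$ equals $\partial y_k$ plus a linear combination of $\partial y_1,\ldots,\partial y_{k-1}$. Thus the values $\theta_k(\partial)$ also determine it and can be chosen freely. Let $\partial_j$ be the derivation that vanishes on $F$ and has $\theta_j(\partial_j)=1$ and $\theta_k(\partial_j)=0$ for $k\neq j$.

The commutator $[\partial_j,D]$ vanishes on $F$. Since $\theta_k(D)=0$ by (7),
$$\theta_k([\partial_j,D])=\partial_j\big(\theta_k(D)\big)-D\big(\theta_k(\partial_j)\big)=0.$$
Therefore $\partial_j$ commutes with $D$.

Next we compute how $\partial_j$ moves the pair $(u_n,y_n)$. Fix $j$ and put $\omega_k=Du_k\,\partial_jy_k-Dy_k\,\partial_ju_k$. By (7) and the definition of $\theta_k$,
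$$\omega_k=\theta_k(\partial_j)\,Du_k+\frac{\partial_ju_k\,Du_{k-1}-Du_k\,\partial_ju_{k-1}}{u_{k-1}}.$$
The fraction is zero for $k=1$. By (8), it equals $\delta\omega_{k-1}$ for $k\ge2$. Consequently,

$$\omega_n=\delta^{n-j}Du_j. \tag{9}$$

Now let $\tilde\partial_j=\partial_j-(\partial_ju_n)\Delta$, so that $\tilde\partial_ju_n=0$. The commutator $[\tilde\partial_j,\Delta]$ is a multiple of $D$ and annihilates $u_n$, so it is zero. Equation (9) gives $\tilde\partial_jy_n=\delta^{n-j}\Delta u_j$, and hence

$$\tilde\partial_j(\Delta^iy_n)=\delta^{n-j}\Delta^{i+1}u_j,\qquad 0\le i<n,\quad 1\le j\le n. \tag{10}$$

Up to a power of $\delta$, the determinant of this matrix is the Wronskian of $\Delta u_1,\ldots,\Delta u_n$. These elements are linearly independent over the constants, so the determinant is nonzero.

Since $\Delta u_n=1$ and $\tilde\partial_ju_n=0$, the Jacobian criterion applied to $\Delta,\tilde\partial_1,\ldots,\tilde\partial_n$ gives (i). For (ii), apply $\partial_1,\ldots,\partial_n$ to each of the $n+1$ elements. This gives $n+1$ vectors in $E_n^n$, whose span contains the $n$ independent vectors in (10). So $n$ of them are linearly independent, and the criterion applies over $F$. ■

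The derivation $\partial_j$ adds an infinitesimal set-up time to the period in which $j$ periods remain. Equation (9) gives the effect of that set-up time on the current allocation rule.

## 5 The Optimal Allocation Rule

**Proposition 1** *Suppose Assumption 1 holds. For every $T\ge1$, the functions $\alpha^T$ and $V^T$ have order exactly $T$ on $(m,\bar\pi_T)$.*

**Proof.** Regard the quantities in (6) as functions of $u_1$, and let $M$ be the field of meromorphic functions on the corresponding interval, with $D=d/du_1$. Put $F=\mathbb C(u_1)$, which contains $u_0$, and $E_n=F(y_1,\ldots,y_n)$.

The field $E_T$ contains $u_T$, $y_T$ and, by (1), $W^T(u_T)$. It is closed under $d/du_T$ and has transcendence degree at most $T+1$ over $\mathbb C$. Both orders are therefore at most $T$.

We claim that $y_1,\ldots,y_T$ are algebraically independent over $F$. Otherwise, let $n$ be the first index such that $y_n$ is algebraic over $E_{n-1}$. Then $E_n$ has transcendence degree $n$ over $\mathbb C$, and it contains $e^{y_k}=u_k/u_{k-1}$ for $k\le n$. By (A), a nontrivial integer combination $\sum_{k\le n}b_ky_k$ is constant. The minimality of $n$ forces $b_n\neq0$. This is impossible for $n=1$, because $y_1$ is not constant. For $n\ge2$, taking exponentials gives
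$$u_n^{b_n}\in\mathbb C(u_0,\ldots,u_{n-1})\subseteq E_{n-2}.$$
By (8), $y_{n-1}$ is then algebraic over $E_{n-2}$, contrary to the choice of $n$.

Lemma 3(i) now shows that $y_T$, as a function of $u_T$, has order at least $T$. By Lemma 2, the field generated by $u_T$, $W^T$ and its derivatives contains $y_T$ and its derivatives. Thus $W^T$ also has order at least $T$. ■

For $T=1$, the rule is the formula $\alpha^1(\pi)=\lambda^{-1}\ln(\pi/m)$ of Hu and Zou. Each step of their backward induction raises the order by exactly one, and no choice of parameters produces a cancellation.

The proposition does not settle the problem without a deadline, since functions of growing order can converge to a very simple limit. We need to apply Lemma 3 to the infinite plan itself.

Call a real-analytic function $\pi(t)$ on a half-line $(t_0,\infty)$ an *optimal belief curve* if it takes values in $(m,\bar\pi)$ and $\pi(t+1)$ is the posterior that follows $\pi(t)$ after an optimal allocation and a failure. By Lemma 1, its odds and its allocation $y(t)/\lambda$ are given by
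$$u(t)=U(w(t)),\qquad y(t)=Y(w(t)),$$
where $w$ is positive and analytic and $w(t+1)=\rho w(t)$. The basic example is $w(t)=w_0\rho^t$. For every prior above $m$, a curve of this form passes through the optimal beliefs at all large integer dates.

From now on, $M$ is the field of germs at $+\infty$ of complex-valued meromorphic functions on half-lines. It has the derivation $D=d/dt$, with constants $\mathbb C$, and the automorphism $\sigma f(t)=f(t+1)$. Fix an optimal belief curve and put
$$u_j=\sigma^{-j}u,\qquad y_j=\sigma^{-j}y\qquad(j\in\mathbb Z).$$
These germs satisfy (7) and (8) at every index. By (8), for every subfield $K$ containing $\mathbb C$,

$$K(u_1,\ldots,u_{n+1})=K(u_1,y_1,\ldots,y_n). \tag{11}$$

An element of $M$ whose shifts are algebraically dependent over a field $K=\sigma K$ has all its shifts in a field of finite transcendence degree over $K$. To see this, take a relation involving a shortest block of consecutive shifts, and shift it in both directions.

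**Lemma 4** *The germs $u_j$, $j\in\mathbb Z$, are algebraically independent over $\mathbb C$. So are the germs $y_j$.*

**Proof.** Suppose that the $u_j$ are dependent. They then generate a field of finite transcendence degree, which contains every $y_j$ and $e^{y_j}$. By (A), a nontrivial finite combination $\sum_kb_kY(\rho^{-k}w)$ is constant for all small $w>0$. Writing $Y(w)=\sum_{i\ge1}Y_iw^i$, we obtain
$$Y_i\sum_kb_k(\rho^{-i})^k=0\qquad\text{for all }i\ge1.$$
The sum vanishes for only finitely many $i$, so $Y$ is a polynomial. This is impossible, since $Y$ is bounded and strictly increasing on $[0,\infty)$. The statement about the $y_j$ follows from (11). ■

**Proposition 2** *Suppose Assumption 1 holds. The allocation rule $\alpha$ satisfies no nontrivial polynomial differential equation on any open subinterval of $(m,\bar\pi)$. The value function $V$ satisfies none on any open subinterval of $(m,1)$.*

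**Proof.** Suppose that $\varphi$ has finite order $d$. Use the derivation $\hat D=(Du_1)^{-1}D$, for which (7) still holds, and let
$$F_0=\mathbb C\big(u_0,u_1,\varphi(u_1),\varphi'(u_1),\ldots\big).$$
This field has finite transcendence degree. It is closed under $\hat D$, because $y_1=\varphi(u_1)$ and (7) give $\hat Du_0=u_0\big(1/u_1-\varphi'(u_1)\big)$. Each field $F_j=F_0(y_1,\ldots,y_j)$ is then closed under $\hat D$ and contains $u_j$ and $u_{j+1}$.

By Lemma 4, $F_j$ has transcendence degree at least $j$. Hence $y_j$ is algebraic over $F_{j-1}$ for only finitely many $j$. Choose $N$ beyond all of these indices. Then $y_{N+1},y_{N+2},\ldots$ are algebraically independent over $F_N$.

Apply Lemma 3(i) with $F=F_N$ and $n=d+1$, shifting indices by $N$. With $v=u_{N+d+1}$, it says that $v,\varphi(v),\ldots,\varphi^{(d)}(v)$ are algebraically independent. This contradicts the definition of $d$.

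Thus $\varphi$ has infinite order, and by (5) so does $W$ on $(u^*,\bar u)$. If $\bar u$ is finite, then on each interval $(\bar ue^{\lambda(\tau-1)},\bar ue^{\lambda\tau})$ with $\tau\ge1$, the function $W(u)$ is the sum of an affine function and $\delta^\tau W(e^{-\lambda\tau}u)$. It therefore has infinite order there too. ■

One might try to reproduce the gradual withdrawal in this model by giving a continuous-time agent a convex cost of effort. Proposition 2 shows that the two value functions cannot coincide on any interval of beliefs above the cutoff, as long as the continuous-time Bellman equation is a polynomial differential equation in the belief.

## 6 The Optimal Plan over Time

Discrete-time problems are often solved by expressions such as $\Gamma(t)$, $\prod_{s\ge0}(1+\rho^{t+s})$ or $\sum_{s\ge0}\delta^s\ln(1+\rho^{t+s})$. A theorem about differential equations alone does not exclude them. We now allow difference equations as well.

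Call a differential subfield $K$ of $M$ *stable* if $\sigma K=K$. An element of $M$ is *$D$-algebraic* over $K$ if it satisfies a nontrivial polynomial differential equation with coefficients in $K$. It is *$\sigma$-algebraic* over $K$ if it satisfies a nontrivial polynomial relation among its shifts with coefficients in $K$. Denote the sets of such elements by $K^D$ and $K^\sigma$.

Membership in these sets means that the derivatives, respectively the shifts, generate a field of finite transcendence degree over $K$. Transcendence degrees add in towers, $D$ commutes with $\sigma$, and algebraic relations can be shifted and differentiated. It follows that $K^D$ and $K^\sigma$ are stable fields, with

$$(K^D)^D=K^D,\qquad (K^\sigma)^\sigma=K^\sigma. \tag{12}$$

Define the field of *closed forms* by
$$\mathcal C=\bigcup_iK_i,\qquad K_0=\mathbb C,\quad K_{2i+1}=K_{2i}^D,\quad K_{2i+2}=K_{2i+1}^\sigma.$$

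This is a generous definition. The field $\mathcal C$ contains $t$ and $\Gamma(t)$. Whenever it contains $f$, it contains each of the following that defines a germ in $M$: any function of finite order applied to $f$, any antiderivative of $f$, the sums $\sum_{s\ge0}b^sf(t+s)$, and the product $\prod_{s\ge0}f(t+s)$. It also contains the solutions in $M$ of nonlinear polynomial recurrences with coefficients in $\mathcal C$. These operations may be nested to any finite depth. We make no claim about arbitrary compositions, such as $\Gamma(e^t)$.

The key fact is that, for the optimal odds $u$, the two kinds of equations are equally powerful, whatever functions are allowed as coefficients.

**Lemma 5 (Equivalence)** *For every stable field $K$, the germ $u$ is $D$-algebraic over $K$ if and only if it is $\sigma$-algebraic over $K$.*

**Proof.** Suppose first that $u$ is $D$-algebraic but not $\sigma$-algebraic over $K$. Let $H_j$ be the field generated over $K$ by $u_j$, $u_{j+1}$ and their derivatives. It contains $y_j$. Its transcendence degree $d$ over $K$ is finite, and it does not depend on $j$ because $H_j=\sigma^{-j}H_0$.

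By (11), the $y_j$ are algebraically independent over $K$. As in the proof of Proposition 2, there is an $N$ such that $y_{N+1},y_{N+2},\ldots$ are algebraically independent over the differential field $F=H_0(y_1,\ldots,y_N)$, which contains $u_N$ and $u_{N+1}$. Lemma 3(ii), with $n=d+1$, gives $d+1$ elements of $H_{N+d+1}$ that are algebraically independent over $F$, and hence over $K$. This is a contradiction.

Conversely, suppose that $u$ is $\sigma$-algebraic over $K$. Then $E=K(u_j:j\in\mathbb Z)$ has finite transcendence degree over $K$ and contains every $y_j$ and $e^{y_j}$. By (R), a nontrivial finite combination $\sum_kc_ky_k$ with complex coefficients is algebraic over $K$. So are its shifts and their derivatives.

Put $\xi_j=Du_j/u_j$. Differentiating (8) and using (7), we find that for all $j\in\mathbb Z$,

$$u_{j+1}(\xi_{j+1}-\xi_j)=\varepsilon\xi_j+\delta u_j(\xi_j-\xi_{j-1}), \tag{13}$$

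$$\sum_kc_k(\xi_{j+k}-\xi_{j+k-1})=b_j, \tag{14}$$

where each $b_j$ is algebraic over $K$.

We claim that, as a linear system in the unknowns $\xi_j\in M$, (13)–(14) has only one solution. Let $(\zeta_j)$ be the difference of two solutions, and put $\eta_j=\zeta_j-\zeta_{j-1}$ and $h_j=u_j\eta_j$. By (14), the sequence $(\eta_j)$ satisfies a nontrivial homogeneous recurrence with constant coefficients. Its terms therefore span a finite-dimensional complex vector space. The same is then true of $(\zeta_j)$, and also of $(h_j)$, since (13) reads $h_{j+1}=\varepsilon\zeta_j+\delta h_j$.

All these elements thus lie in one finitely generated extension of $\mathbb C$. That extension contains $u_j=h_j/\eta_j$ whenever $\eta_j\neq0$. By Lemma 4, only finitely many $\eta_j$ can be nonzero. A finitely supported sequence on $\mathbb Z$ that satisfies a nontrivial homogeneous recurrence with constant coefficients is zero. Hence $\eta_j=0$ for all $j$, and (13) gives $\varepsilon\zeta_j=0$. This proves the claim.

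Equation (13) expresses every $\xi_j$ as an $E$-linear combination of $\xi_0$ and $\xi_1$. By the claim, (14) then becomes a system of rank two in these two unknowns. Its coefficients lie in $E$, and its right-hand sides are algebraic over $E$. So every $\xi_j$, and hence every $Du_j$, is algebraic over $E$. The elements of $M$ that are algebraic over $E$ therefore form a differential field. This field contains $u$ and has finite transcendence degree over $K$. ■

**Proposition 3** *Suppose Assumption 1 holds, and let $\pi(t)$ be any optimal belief curve. None of the functions $\pi(t)$, $\alpha(\pi(t))$ and $V(\pi(t))$ belongs to $\mathcal C$.*

**Proof.** We show by induction that $u$ is neither $D$-algebraic nor $\sigma$-algebraic over any $K_i$. For $K_0$, this follows from Lemmas 4 and 5. Suppose that it holds for $K_i$. If $K_{i+1}=K_i^D$, then $u$ is not $D$-algebraic over $K_{i+1}$ by (12), and so it is not $\sigma$-algebraic over $K_{i+1}$ by Lemma 5. If $K_{i+1}=K_i^\sigma$, exchange the two roles. In particular, $u\notin\mathcal C$, and so $\pi\notin\mathcal C$.

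If $y\in K_i$, then (8) is a nontrivial relation between two shifts of $u$ over $K_i$, which is impossible.

Finally, suppose that $V(\pi(t))\in K_i$. Then $W(u_j)=(1+u_j)v_j$ with $v_j\in K_i$. The identity $W(u_1)=r(u_1,u_0)+\delta W(u_0)$ shows that $y_1\in K_i(u_0,u_1)$. By (8), $u_2\in K_i(u_0,u_1)$, which is again impossible. ■

The recursion of Hu and Zou involves one shift in time and one logarithm at each step. Either operation is allowed in a closed form. Proposition 3 says that the feedback between them cannot be unwound into finitely many successive stages.

The proposition concerns formulas that hold for real $t$. It also has consequences for a single prior and integer dates.

**Corollary 1** *Suppose Assumption 1 holds. Let $\pi_0\in(m,1)$, and let $(\alpha_t)$ be the optimal plan without a deadline.*

*(i) For every nonzero polynomial $P$, we have $P(t,\alpha_t,\ldots,\alpha_{t+k})\neq0$ for all large $t$.*

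*(ii) A formula built from $t$ and real constants by arithmetic and the real exponential, logarithm and Lambert functions equals $\alpha_t$ at only finitely many dates.*

**Proof.** By Lemma 1, $\alpha_t=Y(w_0\rho^t)/\lambda$ for some $w_0>0$ and all large $t$.

(i) The expression equals $\sum_it^if_i(w_0\rho^t)$, where the finitely many functions $f_i$ are analytic at $0$. By Lemma 4, they are not all zero. If $\nu$ is their least order of vanishing, the sum equals $\rho^{\nu t}(Q(t)+o(1))$ for a nonzero polynomial $Q$.

(ii) Van den Dries and Miller (1994) prove two facts about the real field with the exponential and restricted analytic functions. Every definable subset of $\mathbb R$ is a finite union of points and intervals, and every definable function of one variable is piecewise analytic. A formula $f$ that equals $\alpha_t$ at infinitely many dates therefore equals $Y(w_0\rho^t)/\lambda$ on a half-line. Every subformula of $f$ is analytic for large $t$, so $f\in\mathcal C$. This contradicts Proposition 3. ■

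## 7 A Solvable Example

It is tempting to attribute these results to the infinitely many interior choices that a never-ending plan requires. The following example shows that this feature alone is not the obstacle.

Fix any $\delta\in(0,1)$. For a probability of failure $q\in[1/2,1]$, define
$$A(q)=1-\delta q^2,\qquad S(q)=16-12q-\delta(1+q)^2,\qquad c(q)=\big(\sqrt{S(q)}-\sqrt{A(q)}\big)^2-\varepsilon.$$
Keep the model of Section 2, but set
$$\ell=c(1/2),\qquad G=L+12/\delta,\qquad p(a)=1-c^{-1}(\ell a).$$

**Proposition 4** *The function $p$ is well defined, algebraic, analytic, increasing and concave on $[0,1]$, with $p(0)=0$. For every belief $\pi\in(1/2,2/3]$,*
$$V(\pi)=L+\frac{(2\pi-1)^2}{1-\pi},$$
*and the optimal allocation is $c(q)/\ell$, where $q$ is the unique root in $(1/2,1)$ of the quadratic equation $A(q)=(1-\pi)^2S(q)$. From such a prior, the allocation is interior in every period until a breakthrough.*

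**Proof.** Direct expansion gives
$$q^2S(q)-(1+q)^2A(q)=(1-q)(12q^2-3q-1),$$
which is positive on $[1/2,1)$. Hence $S>0$, and the function $\hat u(q)=\sqrt{S(q)/A(q)}-1$ satisfies $\hat u(1)=1$ and $q\hat u(q)>1$ for $q<1$.

Put $Z(u)=\max\{u-1,0\}^2$ and
$$R(u,q)=12u(1-q)-(1+u)c(q)+\delta Z(uq)-Z(u).$$
As a function of $u\ge0$, $R$ is continuously differentiable and concave. For $u\ge1/q$,
$$R(u,q)=-\big((1+u)\sqrt{A(q)}-\sqrt{S(q)}\big)^2.$$
Thus $R\le0$ everywhere and $R(\hat u(q),q)=0$. For $q<1$, the point $\hat u(q)$ is the only zero.

It follows that
$$c(q)=\max_{u\ge0}\frac{12u(1-q)+\delta Z(uq)-Z(u)}{1+u},$$
so $c$ is convex. We have $c(1)=0$, and taking $u=1$ gives $c(q)\ge6(1-q)$. Hence $c'\le-6$, which proves the statements about $p$.

In terms of the odds $u$ and the function $(1+u)(V-L)$, the Bellman equation is satisfied by $Z$ if and only if $\max_qR(u,q)=0$. For $u\le1$, this maximum is attained at $q=1$. For $1<u\le2$, we have $R(u,1)<0$, and the maximizers are the solutions of $\hat u(q)=u$. This is the stated quadratic equation. It has exactly one root in $(1/2,1)$, because $\hat u(1/2)>2$ and $\hat u(1)=1$.

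The interval $[0,2]$ is invariant and $Z$ is bounded on it. By the contraction property of the Bellman equation, $(1+u)(V-L)=Z$ there, which gives the formula for $V$. After a failure, the odds are $q\hat u(q)\in(1,2]$, so the next allocation is again interior. ■

This example shares the interior allocations and the perpetual exploration of the exponential model, and it can be solved by hand. For the exponential model, the lower bounds concern exact representation only. The convergent power series of Lemma 1, together with the recursion, remains available for computation.

## 8 References

Adamczewski, B., Dreyfus, T., & Hardouin, C. (2021). Hypertranscendence and linear difference equations. Journal of the American Mathematical Society, 34(2), 475-503.

Ax, J. (1971). On Schanuel's conjectures. Annals of Mathematics, 93(2), 252-268.

Benkert, J.-M., & Letina, I. (2025). Never-ending search for innovation. arXiv:2412.03227.

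Bolton, P., & Harris, C. (1999). Strategic experimentation. Econometrica, 67(2), 349-374.

Boshernitzan, M., & Rubel, L. A. (1986). Coherent families of polynomials. Analysis, 6(4), 339-389.

Di Vizio, L., & Fernandes, G. (2021). A Galoisian proof of Ritt theorem on the differential transcendence of Poincaré functions. arXiv:2102.08268.

Hölder, O. (1887). Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. Mathematische Annalen, 28, 1-13.

Hu, A., & Zou, L. (2024a). Optimal allocation strategies in a discrete-time two-armed bandit problem. Working paper, February 28.

Hu, A., & Zou, L. (2024b). Optimal allocation strategies in a discrete-time exponential bandit problem. Working paper, September 17.

Hu, A., & Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27.

Keller, G., Rady, S., & Cripps, M. (2005). Strategic experimentation with exponential bandits. Econometrica, 73(1), 39-68.

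Kolchin, E. R. (1973). Differential Algebra and Algebraic Groups. Academic Press.

Malueg, D. A., & Tsutsui, S. O. (1997). Dynamic R&D competition with learning. The RAND Journal of Economics, 28(4), 751-772.

Moore, E. H. (1896). Concerning transcendentally transcendental functions. Mathematische Annalen, 48, 49-74.

Poincaré, H. (1890). Sur une classe nouvelle de transcendantes uniformes. Journal de Mathématiques Pures et Appliquées, 6, 313-365.

Ritt, J. F. (1926). Transcendental transcendency of certain functions of Poincaré. Mathematische Annalen, 95, 671-682.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. Pacific Journal of Mathematics, 65(2), 485-492.

van den Dries, L., & Miller, C. (1994). On the real exponential field with restricted analytic functions. Israel Journal of Mathematics, 85, 19-56.

Witsenhausen's counterexample: The optimal controller is either linear or has no closed form. Preprint, arXiv:2612.45026.
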